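# Without a Gradient Bound, Feasibility and Stationarity Do Not Separate: Tight Complexity of KKT Points under Regular Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the dimension-free first-order oracle complexity of unscaled approximate KKT points for equality-constrained problems. We assume Lipschitz first derivatives, a uniformly full-rank constraint Jacobian, and an objective bounded below on the feasible set. The objective gradient is bounded only at the initial point. With the parameters of this class fixed, $\epsilon$-feasibility costs $O(\log\log\epsilon^{-1})$ calls and $\epsilon$-stationarity costs $\Theta(\epsilon^{-2})$. Reaching both at the same point costs $\Theta(\epsilon^{-3})$, even for randomized methods. For small feasibility and stationarity tolerances $\epsilon_c,\epsilon_s$, the complexity has order $\epsilon_s^{-2}/\max\{\epsilon_s,\epsilon_c\}$, up to an additive double logarithm, and our bounds match in every parameter. The upper bound uses a sequential quadratic programming (SQP) method whose dual regularization has the opposite sign to a penalty. Approximate stationary points of penalty functions cost $\Omega(\epsilon_s^{-3})$ even at a fixed feasibility tolerance. For feasible starts, we also find the optimal exponents for convex objectives, higher-order oracles, and stochastic oracles.

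## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz derivatives and the singular values of the Jacobian $\nabla c$ are at least $\sigma>0$.

Without constraints, smoothness and a bound on the initial objective gap give complexity $\Theta(\epsilon^{-2})$ for an $\epsilon$-stationary point [4]. Analyses of (1) commonly add a global bound on $\nabla f$, which keeps the Lagrange multipliers bounded. Under such a bound, Shi and Wang [12] analyzed feasibility and stationarity separately. They showed that an approximate KKT point costs the larger of the two complexities, up to a dimension factor. They asked whether this separation survives weaker assumptions and a sharp analysis of simultaneous KKT accuracy.

We show that it fails once the global gradient bound is removed. Let $L_f,L_c$ be the Lipschitz constants of $\nabla f,\nabla c$. Let $\Delta_f,\Delta_c,G_0$ bound the objective gap, constraint violation, and gradient norm at the initial point. To cover both settings, we allow a global gradient bound $G$ that may be infinite. Define

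$$\Delta=\Delta_f+\frac{G_0\Delta_c}{\sigma}+\frac{L_f\Delta_c^2}{\sigma^2},\qquad 
\Gamma=\min\Big\{G,\ \frac{\sigma\Delta}{\epsilon_c},\ \frac{L_f\Delta}{\epsilon_s}\Big\},\qquad
N=\Big(L_f+\frac{L_c(G_0+\Gamma)}{\sigma}\Big)\frac{\Delta}{\epsilon_s^2}.\tag{2}$$

Suppose that

$$0<\epsilon_c\le\frac{\sigma^2}{L_c},\qquad 0<\epsilon_s\le\min\Big\{\frac{G_0}{40},\frac{\sigma L_f}{L_c}\Big\},\qquad G\ge G_0+\sqrt{L_f\Delta}+\frac{L_c\Delta}{\sigma}.\tag{3}$$

Then the KKT complexity lies between

$$\Omega(N)\qquad\text{and}\qquad O\Big(N+\log_2\log_2\frac{4\sigma^2}{L_c\epsilon_c}\Big),$$

with absolute constants.

The expression $N$ has the form found in [12], with the gradient bound replaced by $G_0+\Gamma$. The main task is to identify $\Gamma$, which measures how large the multipliers must become. A descent path can have length $\Delta/\epsilon_s$, and the multiplier can grow along all of it. Our lower bound forces this growth on every sufficiently feasible point. Our algorithm stops the growth at order $\Delta/\epsilon_c$ by violating the constraints in the direction that *increases* the objective. A penalty method violates them in the other direction.

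### 1.1 Related work

**Lower bounds for unconstrained optimization.** We use the zero-chain and the random rotation of Carmon et al. [4]. For stochastic oracles we use the masking idea of Arjevani et al. [1].

**Upper bounds for constrained optimization.** Bounds of order $\epsilon^{-2}$ are known for exact penalty and SQP-type methods under regularity and boundedness conditions [5, 7, 12]; recent examples include [8, 15]. They are also known for a residual scaled by the multiplier norm [6]. Slower rates for unscaled residuals without a constraint qualification appear in [2]. If the objective gap is at most $\Delta$ on the whole set $\{\|c\|\le\epsilon_c\}$, a penalty parameter of order $\Delta/\epsilon_c$ limits the multipliers. We bound the gap only on the feasible set, and Theorem 3 shows that penalization then loses a polynomial factor.

Dual regularization of the SQP system with the usual sign is classical; see [14]. Sun and Sun [13] use a convex dual regularizer together with a positive penalty. We borrow the technique of bounding multiplier increments by primal steps from nonconvex Lagrangian methods [3].

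**Lower bounds for constrained optimization.** The closest work is [12], from which we take the idea of placing a zero-chain in a graph constraint. Other lower bounds treat affine constraints [9] and polyhedral feasible sets under higher-order smoothness [16]. All three are of order $\epsilon^{-2}$ in the stationarity tolerance.

### 1.2 Contributions

(i) **Joint complexity.** Under (3), we determine the randomized KKT complexity up to absolute constants and an additive double logarithm (Theorems 1 and 2). For $G=\infty$ and equal tolerances, it exceeds both separate complexities by a factor of order at least $\epsilon^{-1}$ (Corollary 1).

(ii) **Reversed regularization.** A deterministic method with one linear solve per iteration attains the upper bound. For $G=\infty$ and fixed $\epsilon_c$, it needs $O(\epsilon_s^{-2})$ calls. Methods that return approximate stationary points of a penalty function need $\Omega(\epsilon_s^{-3})$ (Theorem 3).

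(iii) **Other settings.** For feasible starts, fixed parameters, and $G=\infty$, the complexities have the following orders (Corollary 1 and Theorem 4).

| Setting | Stationarity | KKT accuracy |
|---|---|---|
| First-order oracle | $\epsilon^{-2}$ | $\epsilon^{-3}$ |
| First-order oracle, convex $f$ | $\epsilon^{-2}$ | $\epsilon^{-5/2}$ |
| Order-$p$ oracle, Lipschitz $p$-th derivatives | $\epsilon^{-(p+1)/p}$ | $\epsilon^{-(p+2)/p}$ |
| Bounded-variance oracles for $f$ and $c$ (up to a logarithm) | $\epsilon^{-4}$ | $\epsilon^{-7}$ |

## 2 Preliminaries

Vector norms are Euclidean. Matrices and higher derivatives carry the induced norms, and $\partial_v$ denotes a directional derivative.

### 2.1 Problem class

**Definition 1.** Let $L_f,L_c,\sigma,G_0>0$ and $G\in(0,\infty]$, and let $\Delta_f,\Delta_c\ge0$ be not both zero. The class $\mathcal P$ consists of the triples $(f,c,x_0)$, in all dimensions, with the following properties.

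1. **Smoothness:** $\nabla f$ is $L_f$-Lipschitz and $\nabla c$ is $L_c$-Lipschitz.
2. **Regularity:** $\|\nabla c(x)^\top\lambda\|\ge\sigma\|\lambda\|$ for all $x$ and $\lambda$.
3. **Initial data:** $\|\nabla f(x_0)\|\le G_0$, $\|c(x_0)\|\le\Delta_c$, and $f(x_0)-f^\star\le\Delta_f$, where $f^\star=\inf\{f(x):c(x)=0\}$.
4. **Optional gradient bound:** $\|\nabla f(x)\|\le G$ for all $x$.

The last condition is void when $G=\infty$. Lemma 1 below shows that the feasible set is nonempty.

### 2.2 Accuracy conditions and oracle-complexity measures

A call at $x$ returns $f(x),\nabla f(x),c(x),\nabla c(x)$. A method knows the parameters, the tolerances, and $x_0$. It chooses each query as a measurable function of earlier answers and an independent random seed.

As in [12], let

$$\mathcal R(x)=\min_\lambda\|\nabla f(x)+\nabla c(x)^\top\lambda\|.$$

A point is *$\epsilon_c$-feasible* if $\|c(x)\|\le\epsilon_c$, and *$\epsilon_s$-stationary* if $\mathcal R(x)\le\epsilon_s$. It is an *$(\epsilon_c,\epsilon_s)$-KKT point* if it is both.

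Let $\mathcal T^{\rm KKT}(\epsilon_c,\epsilon_s)$ be the least number of calls within which some method queries such a point with probability at least $1/2$, on every instance of $\mathcal P$. Define $\mathcal T^{\rm feas}(\epsilon_c)$ and $\mathcal T^{\rm stat}(\epsilon_s)$ in the same way.

### 2.3 Normalization and damped Newton steps

Put $\kappa=L_c/\sigma$. Replace $f(x)$ by $f(x/\kappa)/\Delta$, replace $c(x)$ by $\kappa c(x/\kappa)/\sigma$, and replace $x_0$ by $\kappa x_0$. This divides $G_0,G,\epsilon_s$ by $\kappa\Delta$, divides $L_f$ by $\kappa^2\Delta$, and divides $\Delta_f$ by $\Delta$. It multiplies $\Delta_c,\epsilon_c$ by $\kappa/\sigma$. The complexities, the number $N$, and the conditions (3) are unchanged.

**In all proofs we therefore assume $\sigma=L_c=\Delta=1$ and write $\epsilon=\epsilon_s$.** Then

$$\Delta_f+G_0\Delta_c+L_f\Delta_c^2=1,\qquad \Gamma=\min\{G,1/\epsilon_c,L_f/\epsilon\}\ge1,\qquad N=\frac{L_f+G_0+\Gamma}{\epsilon^2}.\tag{4}$$

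The damped Newton method [11, 12] is the iteration

$$z_{j+1}=z_j-\alpha_j\nabla c(z_j)^\dagger c(z_j),\qquad \alpha_j=\min\{1,1/\varrho_j\},\qquad\varrho_j=\|c(z_j)\|.$$

**Lemma 1.** *If $\varrho_j>1$, then $\varrho_{j+1}\le\varrho_j-\frac12$. Otherwise $\varrho_{j+1}\le\frac12\varrho_j^2$. The iterates stay within distance $2\varrho_0$ of $z_0$ and converge to a feasible point.*

*Proof.* The step has length at most $\alpha_j\varrho_j\le1$. Smoothness gives

$$\varrho_{j+1}\le(1-\alpha_j)\varrho_j+\tfrac12\alpha_j^2\varrho_j^2\le\varrho_j-\tfrac12\alpha_j\varrho_j.$$

This proves both recursions. It also bounds the step length by $2(\varrho_j-\varrho_{j+1})$, which telescopes. □

### 2.4 Chain construction

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>\frac12$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-y^2/2}dy$. With $z_0=1$, the chain of [4] is

$$\varphi(z)=\sum_{i=1}^T\big[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big],\qquad z\in\mathbb R^T.$$

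**Proposition 1** ([4, Lemmas 1–3]). *We have $0\le\Psi<e$, $0<\Phi<\sqrt{2\pi e}$, and $\|\nabla\varphi\|\le23\sqrt T$. For each $k\ge2$, the norm of $\nabla^k\varphi$ is bounded independently of $T$. If $|z_T|<1$, then some $j$ satisfies $|z_j|<1$ and $|\partial_j\varphi(z)|\ge1$.*

The formula also shows that $|\varphi|\le12T$, that $\|\nabla\varphi(0)\|=\sqrt e$, and that the $i$-th summand vanishes when $|z_{i-1}|\le\frac12$. Since $t\Psi'(t)$ and $t\Phi'(t)$ are bounded, so is $\langle\nabla\varphi(z),z\rangle$.

We need a version of this chain that is bounded and is hard for randomized methods. Given functions $H$ and $q$, call a point $u$ *steep* if some unit vector $v$ satisfies

$$|\partial_v(H+q)(u)|>\epsilon+\tfrac14|\partial_vH(u)|.\tag{5}$$

**Lemma 2.** *For each integer $p\ge1$ there is a constant $C_0\ge1$ with the following property. Let $\epsilon,\eta>0$, $\rho\in(0,1]$, and let $T\ge1$ be an integer. In some dimension $n_0$ there are a fixed smooth convex function $q$, a random smooth function $H$, and an oracle for $H$ such that:*

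*(i) $-\frac18\le H\le0$, the value $H(0)$ is not random, $\|\nabla H(0)\|\le8\epsilon$, and $\|\nabla H\|\le C_0\epsilon\sqrt T$. Also $\|\nabla^kH\|\le C_0\epsilon(\epsilon T)^{k-1}$ for $2\le k\le p+1$.*

*(ii) $q\ge q(0)=0$, $\|\nabla q\|\le2\epsilon$, and $\|\nabla^kq\|\le\eta$ for $2\le k\le p+1$.*

*(iii) For $\rho=1$, the oracle returns $H$ and all its derivatives exactly. In general it returns unbiased estimates of $H$ and $\nabla H$, with variances at most $C_0/(\rho T^2)$ and $C_0\epsilon^2/\rho$.*

*(iv) For every method, the first $\lfloor T/(8\rho)\rfloor$ queries are all steep with probability at least $3/4$.*

*Proof.* Fix, for the rest of the paper, a smooth function $\chi$ with

$$\chi=0\text{ on }(-\infty,0],\qquad\chi=1\text{ on }[1,\infty),\qquad0\le\chi'\le2,\qquad|\chi''|\le8.$$

Let $U=[v_1,\dots,v_T]$ have uniformly random orthonormal columns, and put $r=1/(768\epsilon T)$. Define

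$$H(u)=-\tfrac1{16}+4\epsilon r\big(1-\chi(\|u\|/R-1)\big)\varphi(U^\top u/r),\qquad q(u)=2\epsilon\big(\sqrt{R^2+\|u\|^2}-R\big).$$

As $R\to\infty$, the derivatives of the cutoff, and those of $q$ of order at least two, tend to zero uniformly in $u$ and $n_0$. So (i) and (ii) hold for large $R$.

Since $\langle\nabla\varphi(z),z\rangle$ is bounded, we can also choose $R\ge2r$ so large that the radial derivative of $H$ is at most $\epsilon/4$ in absolute value whenever $\|u\|\ge R$. The radial derivative of $q$ is at least $\sqrt2\epsilon$ there. Hence every $u$ with $\|u\|\ge R$ is steep.

Suppose instead that $\|u\|<R$ and $|\langle v_T,u\rangle|<r$. Proposition 1 gives a column $v$ with $|\partial_vH(u)|\ge4\epsilon$ and $|\partial_vq(u)|\le2\epsilon r/R\le\epsilon$. So $u$ is again steep.

We next define the oracle. Let $H_j$ be $H$ with the columns after the $j$-th replaced by zero. Let $j(u)$ be the largest $i$ with $|\langle v_i,u\rangle|\ge r/2$, or $0$ if there is none. Near $u$ we have $H=H_i$ for every $i>j(u)$. At its $t$-th call the oracle draws an independent Bernoulli variable $b_t$ of mean $\rho$. With $j=j(u)$, it returns the value and derivatives at $u$ of

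$$H_j+\frac{b_t}{\rho}(H-H_j).$$

Near $u$, the difference $H-H_j$ involves at most one summand of $\varphi$. Its value is $O(\epsilon r)=O(1/T)$ and its gradient is $O(\epsilon)$. This proves (iii).

For (iv), let $Q=\lfloor T/(8\rho)\rfloor$ and $k_t=\min\{T,b_1+\dots+b_{t-1}\}$. Consider an auxiliary run in which the $t$-th answer is computed after replacing the columns beyond $k_{t+1}$ by zero. Given the seed and the Bernoulli variables, its $t$-th query $u_t$ depends only on $v_1,\dots,v_{k_t}$. Given these columns, each later column is uniform on the unit sphere of a space of dimension at least $n_0-T$.

By Chebyshev's inequality and a union bound, except with probability $16QTR^2/(r^2(n_0-T))$, every $t\le Q$ satisfies $\|u_t\|>2R$ or $j(u_t)\le k_t$. Choose $n_0$ so that this probability is at most $1/8$. In either alternative the auxiliary answer equals the true answer, so the two runs coincide by induction. Finally, Markov's inequality gives $b_1+\dots+b_Q<T$ except with probability $1/8$. Outside these two exceptional events, all $Q$ queries are steep. □

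Until Section 6 we take $p=1$, $\rho=1$, and $\eta=L_f/2$.

## 3 Lower bound for KKT accuracy

We first reduce to instances with one constraint and a feasible start. We then build an instance in which a nearly feasible point can be stationary only where the multiplier is large.

### 3.1 Reduction to a feasible start

A *core* is an instance in variables $(z,\tau)$ with a single constraint $c=\tau-w(z)$ and a feasible initial point. We require that $\nabla f$ is $L_f$-Lipschitz, that $\nabla w$ is $1$-Lipschitz, and that

$$\|\nabla f(x_0)\|\le G_0/2,\qquad\|\nabla f\|\le G/2,\qquad f(x_0)-f^\star\le\tfrac14.$$

A core is regular because $\partial_\tau c=1$. If $\Delta_c=0$, it belongs to $\mathcal P$.

If $\Delta_c>0$, add a variable $y$ starting at $0$, the constraint $y-\Delta_c=0$, and the objective term

$$\psi(y)=\tfrac12\int_0^y\big(G_0+L_f\min\{t_+,\Delta_c\}\big)\,dt.$$

By (3) and (4), $|\psi'|\le\frac12(G_0+\sqrt{L_f})\le G/2$ and $\psi(\Delta_c)\ge\frac14(1-\Delta_f)$. The new gap is therefore at most $\Delta_f$, and the extended instance belongs to $\mathcal P$. It has the same residual $\mathcal R$ as the core and no smaller constraint violation. Thus it suffices to prove lower bounds for cores.

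For a unit vector $v$ in $z$-space, the vector $(v,\partial_vw)$ lies in the kernel of $\nabla c$. Hence

$$\mathcal R\ge\frac{|\partial_vf+\partial_\tau f\,\partial_vw|}{1+|\partial_vw|}.\tag{6}$$

Suppose that $z$ contains a block $u$. Combining (5) and (6) gives the following criterion, valid at any point:

$$\partial_\tau f=A\ge4\epsilon,\quad\nabla_uf=\nabla q,\quad\nabla_uw=\nabla H/A,\quad u\text{ steep}\quad\Longrightarrow\quad\mathcal R>\epsilon.\tag{7}$$

### 3.2 Constrained hard instance

Define

$$\theta(t)=\int_0^t\big(1-\chi(y-1)\big)dy,\qquad\xi(t)=\int_0^t\big(1-\chi(|y|-1)\big)dy.$$

Then $\theta(t)=t$ for $t\le1$ and $\xi(t)=t$ for $|t|\le1$. Moreover $\theta\le2$ and $|\xi|\le2$. Put $D=1/(64\epsilon)$. For $A>0$, consider

$$\begin{aligned}f(s,u,\tau)&=AD\,\chi(s/D)\,\xi(\tau/D)-4\epsilon D\,\theta(s/D)+q(u),\\ c(s,u,\tau)&=\tau-H(u)/A,\end{aligned}\tag{8}$$

with $x_0=(0,0,H(0)/A)$. As $s$ moves from $0$ to $D$, the objective decreases slowly along the feasible set while $\partial_\tau f$ grows from $0$ to $A$.

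**Lemma 3.** *Suppose $9\epsilon\le A\le10^{-4}\min\{G,L_f/\epsilon\}$ and $1\le T\le A/(C_0\epsilon^2)$. Then (8) is a core. If also $A\epsilon_c\le1/64$, no point with steep $u$ is an $(\epsilon_c,\epsilon)$-KKT point.*

*Proof.* The constraint Hessian has norm at most $C_0\epsilon^2T/A\le1$. For the objective,

$$|f_{ss}|\le(16A+8\epsilon)/D,\qquad|f_{s\tau}|\le2A/D,\qquad|f_{\tau\tau}|\le2A/D.$$

So the $(s,\tau)$ block of its Hessian has norm at most $19A/D=1216A\epsilon\le L_f$. The $u$ block has norm at most $L_f/2$. Also $\|\nabla f\|\le5A+6\epsilon\le G/2$ and $\|\nabla f(x_0)\|=4\epsilon\le G_0/2$.

Note that $AD\ge9/64$. At a feasible point we therefore have $|\tau|\le1/(8A)\le D$, and

$$f=\chi(s/D)H(u)-\tfrac1{16}\theta(s/D)+q(u)\ge-\tfrac14.$$

Since $f(x_0)=0$, the instance is a core.

Now let $|c|\le\epsilon_c\le1/(64A)$. Then $A\tau=H+Ac\in[-\frac9{64},\frac1{64}]$, so again $|\tau|\le D$. If $s\le D$, then

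$$\partial_sf=64\epsilon A\tau\,\chi'(s/D)-4\epsilon,\tag{9}$$

which is at most $-2\epsilon$. The constraint does not involve $s$, so $\mathcal R\ge2\epsilon$. If $s\ge D$, then $\partial_\tau f=A$ and (7) applies. □

### 3.3 KKT lower bound

**Theorem 1.** *Under (3), with absolute constants,*

$$\mathcal T^{\rm KKT}(\epsilon_c,\epsilon_s)=\Omega(N),\qquad\mathcal T^{\rm stat}(\epsilon_s)=\Omega\Big(\Big(L_f+\frac{L_cG_0}\sigma\Big)\frac\Delta{\epsilon_s^2}\Big).$$

*The hard instances have at most two constraints, at most one of which is nonlinear.*

*Proof.* We use three random cores. In each, the initial point is not random, and one oracle call can be simulated by one call to $H$. If no point with steep $u$ is acceptable, Lemma 2(iv) and averaging over $H$ show that the complexity is at least $\lfloor T/8\rfloor+1\ge(T+1)/8$. This bound is trivially true when a choice below gives $T=0$.

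First take $f=H(u)+q(u)$, $c=\tau$, $x_0=0$, and $T=\lfloor L_f/(4C_0^2\epsilon^2)\rfloor$. Lemma 2 gives $\|\nabla^2f\|\le L_f$ and $\|\nabla f\|\le\frac12\sqrt{L_f}+2\epsilon\le G/2$. The initial gradient is at most $8\epsilon$ and the gap is at most $\frac18$, so this is a core. By (5), steep points are not $\epsilon$-stationary. This gives $\Omega(L_f/\epsilon^2)$.

Next, following [12], take

$$f=A\tau+q(u),\qquad c=\tau-H(u)/A,\qquad A=G_0/4,\tag{10}$$

with $x_0=(0,H(0)/A)$ and $T=\lfloor A/(C_0\epsilon^2)\rfloor$. Here $\|\nabla f\|\le G_0/2$ and the gap is at most $\frac18$, so this is a core. By (7), steep points are not $\epsilon$-stationary. This gives $\Omega(G_0/\epsilon^2)$ and completes the stationarity bound.

It remains to prove $\mathcal T^{\rm KKT}=\Omega(\Gamma/\epsilon^2)$. If $10^{-4}\Gamma<G_0/4$, the preceding bound suffices. Otherwise $A=10^{-4}\Gamma\ge10\epsilon$, and Lemma 3 applies with $T=\lfloor A/(C_0\epsilon^2)\rfloor$. □

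**Remark 1.** The objectives above have bounded gradients. Replace each variable by $k^{-1/2}$ times a sum of $k$ new variables. This preserves all parameters and residuals, and divides $\|\nabla f\|_\infty$ by $\sqrt k$. So Theorem 1 remains true if any positive bound on $\|\nabla f\|_\infty$ is added to the class. This is consistent with [12], whose upper bound under that assumption depends on the dimension.

## 4 Tightness of the KKT bound

### 4.1 SQP with reversed regularization

At a point with gradient $g$, constraint value $c$, and Jacobian $J$, our step $h$ and multiplier $\lambda$ solve

$$\beta h+J^\top\lambda=-g,\qquad Jh+\mu\lambda=-c,\tag{11}$$

where $\mu\ge0$. A quadratic penalty would give $-\mu$ in place of $\mu$.

For $\mu>0$, the fixed points of (11) are the critical points of $f-\|c\|^2/(2\mu)$. Informally, this function has a ridge beside the feasible set. Its height is about $f(\bar x)+\frac\mu2\|\lambda\|^2$, where $\bar x$ is a nearby feasible point. Since $f(\bar x)\ge f^\star$, descent along the ridge keeps $\lambda$ bounded. Lemma 5 makes this precise.

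In the normalized variables, set

$$B=L_f+G_0+\Gamma,\qquad\Lambda=2^{18}B,\qquad\beta=4\Lambda,\qquad\pi_*=\frac\epsilon{8\beta},\qquad\mu=\begin{cases}12/\Lambda^2&\text{if }\Gamma=1/\epsilon_c,\\0&\text{otherwise.}\end{cases}$$

Then $\beta\mu\le2^{-12}$ and $\pi_*\le2^{-23}$.

> **Algorithm 1.**
>
> **Stage I.** Run damped Newton from $x_0$ until $\|c\|\le1/\Lambda$. Call the result $y_0$.
>
> **Stage II.** For $k=0,1,\dots$, let $(h_k,\lambda_{k+1})$ solve (11) at $y_k$, and set $y_{k+1}=y_k+h_k$. Stop at the first $k=K$ with $\|h_K\|\le\pi_*$.
>
> **Stage III.** Run damped Newton from $y_{K+1}$ until $\|c\|\le\epsilon_c$. Return that point.

By Lemma 1 and (4), we have $\|y_0-x_0\|\le2\Delta_c$, and so

$$f(y_0)\le f^\star+2,\qquad\|\nabla f(y_0)\|\le G_0+2\sqrt{L_f}\le B,\qquad\|c(y_0)\|\le1/\Lambda.\tag{12}$$

For use in Section 6, we allow Stage II to work with approximations $\hat g_k,\hat c_k,\hat J_k$ of $\nabla f(y_k),c(y_k),\nabla c(y_k)$. Each may have an error of norm at most $\delta=2^{-9}\pi_*$.

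### 4.2 Energy estimate

**Lemma 4.** *If $J$ has full row rank with singular values at least $0.9$, then (11) has a unique solution for all vectors $g,c$. It satisfies*

$$\|\lambda\|\le2(\|g\|+\beta\|c\|),\qquad\beta\|h\|\le\|g\|+2\beta\|c\|.$$

*Proof.* Let $S=JJ^\top-\beta\mu I$. Elimination gives

$$\lambda=S^{-1}(\beta c-Jg),\qquad\beta h=-(I-J^\top S^{-1}J)g-\beta J^\top S^{-1}c.$$

A singular value decomposition shows that $\|S^{-1}\|\le2$ and $\|S^{-1}J\|\le2$. The matrix $I-J^\top S^{-1}J$ has eigenvalue $1$ on $\ker J$. Its other eigenvalues are $-\beta\mu/(\varsigma^2-\beta\mu)\in[-1,0]$, where $\varsigma$ ranges over the singular values. □

Write $\mathcal L(x,\lambda)=f(x)+\lambda^\top c(x)$ and $\lambda_0=0$. Define

$$\pi_k=\|h_k\|,\qquad d_k=\lambda_{k+1}-\lambda_k,\qquad a_k=\nabla_x\mathcal L(y_k,\lambda_k),\qquad e_k=c(y_k)+\mu\lambda_k,$$

and the energy

$$E_k=\mathcal L(y_k,\lambda_k)+\tfrac\mu2\|\lambda_k\|^2.$$

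Call step $k$ *long* if $\pi_k>\pi_*$. Call it *controlled* if $\|\lambda_{k+1}\|\le2\Lambda$ and $\pi_k\le2^{-7}$.

For a controlled step, $\nabla_x\mathcal L(\cdot,\lambda_{k+1})$ is $\frac34\beta$-Lipschitz, and (11) gives

$$\|\nabla_x\mathcal L(y_k,\lambda_{k+1})+\beta h_k\|\le\beta\delta,\qquad\|e_{k+1}\|\le\tfrac12\pi_k^2+2\delta.\tag{13}$$

Consequently,

$$\|a_{k+1}\|\le1.8\,\beta\max\{\pi_k,\pi_*\},\qquad\|e_{k+1}\|\le2^{-7}\max\{\pi_k,\pi_*\}.\tag{14}$$

**Lemma 5.** *Suppose that steps $0,\dots,k-1$ are long and that $\|\lambda_j\|\le\Lambda$ for $j\le k$. Then step $k$ is controlled. If it is also long, then*

$$E_{k+1}+\frac\beta4\pi_k^2+\frac\beta4\sum_{j=0}^k\pi_j^2\le f(y_0)+1\tag{15}$$

*and*

$$\mu\|\lambda_{k+1}\|^2+\beta\sum_{j=0}^k\pi_j^2\le12.\tag{16}$$

*Proof.* We first prove two inequalities for any step that is both controlled and long. Changing the multiplier at $y_k$ changes the energy by $d_k^\top e_k+\frac\mu2\|d_k\|^2$. By (13), moving to $y_{k+1}$ then changes it by at most $-\beta\pi_k^2+\beta\delta\pi_k+\frac38\beta\pi_k^2$. Thus

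$$E_{k+1}\le E_k+d_k^\top e_k+\tfrac\mu2\|d_k\|^2-\tfrac\beta2\pi_k^2.\tag{17}$$

By Lemma 1 and (14), there is a feasible point $\bar x$ at a distance $t\le2\mu\|\lambda_{k+1}\|+2^{-6}\pi_k$ from $y_{k+1}$. Since $\mathcal L(\bar x,\lambda_{k+1})=f(\bar x)\ge f^\star$, we obtain

$$\begin{aligned}f^\star-\mathcal L(y_{k+1},\lambda_{k+1})&\le2\beta\pi_kt+\tfrac\beta2t^2\\&\le\tfrac\beta8\pi_k^2+9\beta t^2\\&\le\tfrac\beta4\pi_k^2+72\beta\mu^2\|\lambda_{k+1}\|^2.\end{aligned}$$

As $72\beta\mu\le\frac14$, it follows that

$$E_{k+1}+\tfrac\beta4\pi_k^2\ge f^\star+\tfrac\mu4\|\lambda_{k+1}\|^2.\tag{18}$$

Inequalities (12), (15), and (18) imply (16). It remains to prove control and (15), which we do by induction on $k$.

*The case $k=0$.* Since $B\ge1$ and $\beta\delta\le B$, (12) gives $\|\hat g_0\|\le2B$ and $\beta\|\hat c_0\|\le5B$. Lemma 4 yields $\|\lambda_1\|\le14B$ and $\beta\pi_0\le12B$, so the step is controlled. If it is long, (17) gives

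$$E_1+\tfrac\beta2\pi_0^2\le f(y_0)+14B/\Lambda+6(14B/\Lambda)^2\le f(y_0)+1.$$

This is (15).

*The case $k\ge1$.* By induction, (16) holds for $k-1$, so $\pi_{k-1}\le\sqrt{3/\Lambda}\le2^{-8}$. The pair $(h_k,d_k)$ solves (11) with matrix $\hat J_k$ and with $g,c$ replaced by $\hat g_k+\hat J_k^\top\lambda_k$ and $\hat c_k+\mu\lambda_k$. By (14), these two vectors have norms at most $1.9\beta\pi_{k-1}$ and $2^{-6}\pi_{k-1}$. Lemma 4 gives

$$\pi_k\le2\pi_{k-1}\le2^{-7},\qquad\|d_k\|\le4\beta\pi_{k-1}\le\Lambda.$$

So step $k$ is controlled. Moreover,

$$d_k^\top e_k+\tfrac\mu2\|d_k\|^2\le(2^{-5}+8\beta\mu)\beta\pi_{k-1}^2\le\tfrac\beta4\pi_{k-1}^2.$$

If the step is long, (17) gives $E_{k+1}+\frac\beta2\pi_k^2\le E_k+\frac\beta4\pi_{k-1}^2$. Together with (15) for $k-1$, this proves (15) for $k$. □

### 4.3 KKT upper bound

**Theorem 2.** *Under (3), Algorithm 1 returns an $(\epsilon_c,\epsilon_s)$-KKT point of every instance in $\mathcal P$ after*

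$$O\Big(N+\log_2\log_2\frac{4\sigma^2}{L_c\epsilon_c}\Big)$$

*oracle calls. The implied constant is absolute.*

*Proof.* *Stage I.* By Lemma 1, after $O(\Delta_c+\log_2\log_2(4/\epsilon_c))$ steps the violation $\varrho$ is at most $\min\{\Delta_c,\epsilon_c,1\}$. Then (4) gives $B\varrho^2\le2$. Five further steps reduce the violation to at most $2^{-31}\varrho^2\le1/\Lambda$. Also $\Delta_c\le1/G_0\le G_0/\epsilon^2\le N$, so this stage is within the claimed budget.

*Stage II.* We show by induction that $\|\lambda_{k+1}\|\le\Lambda$ after every long step, so that Lemma 5 continues to apply. By (16), the long steps satisfy

$$\sum_{j=0}^k\pi_j\le\frac1{\pi_*}\sum_{j=0}^k\pi_j^2\le\frac{96}\epsilon.\tag{19}$$

If $\mu>0$, the multiplier bound follows directly from (16). If $\mu=0$, then $\Gamma=\min\{G,L_f/\epsilon\}$, and (12) and (19) give

$$\|\nabla f(y_{k+1})\|\le\min\{G,\ B+96L_f/\epsilon\}\le97B.\tag{20}$$

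Regularity, (14), and $\pi_k\le2^{-8}$ then imply

$$\|\lambda_{k+1}\|\le\|\nabla f(y_{k+1})\|+\|a_{k+1}\|\le97B+\Lambda/32\le\Lambda.$$

By (16), there are at most $12/(\beta\pi_*^2)=768\beta/\epsilon^2=O(N)$ long steps. The last step $K$ is controlled, so (14) gives

$$\|a_{K+1}\|\le\epsilon/4,\qquad\|c(y_{K+1})\|\le2\mu\Lambda+2^{-7}\pi_*.\tag{21}$$

*Stage III.* If $\mu>0$, then $1/\epsilon_c=\Gamma\le L_f/\epsilon$. Hence $2\mu\Lambda=24/\Lambda\le\epsilon_c/2$ and $\pi_*\le\epsilon/L_f\le\epsilon_c$. By (21), $y_{K+1}$ is already an $(\epsilon_c,\epsilon)$-KKT point.

If $\mu=0$, Stage III takes $O(\log_2\log_2(4/\epsilon_c))$ steps and moves the point by at most $\pi_*$. This changes $\nabla_x\mathcal L(\cdot,\lambda_{K+1})$ by at most $\beta\pi_*=\epsilon/8$. The returned point is therefore $\epsilon$-stationary. □

**Remark 2.** The proof uses regularity only where $\|c\|\le\max\{\Delta_c,\sigma^2/L_c\}$. The double logarithm is necessary for deterministic methods when $\Delta_c\ge\sigma^2/L_c$, by [12, Lemma 2].

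## 5 Failure of separation

**Corollary 1.** *Let $G=\infty$ and fix the other parameters. As $\epsilon\to0$,*

$$\mathcal T^{\rm feas}(\epsilon)=O(\log\log\epsilon^{-1}),\qquad\mathcal T^{\rm stat}(\epsilon)=\Theta(\epsilon^{-2}),\qquad\mathcal T^{\rm KKT}(\epsilon,\epsilon)=\Theta(\epsilon^{-3}).$$

*Proof.* Lemma 1 gives the first bound. The others follow from Theorems 1 and 2. For the upper bound on $\mathcal T^{\rm stat}$, take $\epsilon_c=\sigma^2/L_c$, so that $\Gamma=L_c\Delta/\sigma$. □

This upper bound on $\mathcal T^{\rm stat}$ does not involve $G$. For large finite $G$ and small tolerances, the factor $GL_c/\sigma$ in (2) is therefore a cost of meeting both conditions at the same point.

We next show that the sign in (11) is essential. Let $P$ be a convex penalty minimized at $0$. Every $\lambda\in\partial P(c(x))$ satisfies $\lambda^\top c(x)\ge0$. Hence each $\epsilon_s$-stationary point of $f+P(c)$ admits a multiplier with

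$$\|\nabla f(x)+\nabla c(x)^\top\lambda\|\le\epsilon_s,\qquad\lambda^\top c(x)\ge0.\tag{22}$$

This covers quadratic and exact penalties with any penalty parameter. It also covers exactly feasible $\epsilon_s$-stationary points. It need not cover an augmented Lagrangian with a nonzero multiplier shift.

**Theorem 3.** *Let $G=\infty$ and $\Delta_c=0$, and fix the other parameters. As $\epsilon_s\to0$, every method needs $\Omega(\epsilon_s^{-3})$ calls in the worst case to query, with probability at least $1/2$, a point with $\|c(x)\|\le\sigma^2/L_c$ that satisfies (22) for some $\lambda$. Without the sign condition in (22), $O(\epsilon_s^{-2})$ calls suffice.*

*Proof.* The last claim is Theorem 2. For the first, use (8) with $A=10^{-4}\min\{1,L_f\}/\epsilon$ and $T=\lfloor A/(C_0\epsilon^2)\rfloor$. For small $\epsilon$ this is a core, and $|c|\le1$ implies $|\tau|\le D$.

Suppose that a point with steep $u$ and $|c|\le1$ satisfies (22). By (7), we have $s<D$. Equation (9) then requires

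$$64A\tau\chi'(s/D)\ge3.$$

In particular $\tau>0$, and since $H\le0$ we have $0<\tau\le c\le1$. The sign condition gives $\lambda\ge0$. The $\tau$-component of (22) now gives $A\chi(s/D)\le\epsilon$.

A nonnegative function with $|\chi''|\le8$ satisfies $(\chi')^2\le16\chi$. Therefore

$$64A\tau\chi'(s/D)\le256\sqrt{A\epsilon}\le2.56,$$

a contradiction. Lemma 2(iv) completes the proof. □

## 6 Convex objectives and other oracles

In this section $G=\infty$ and $\Delta_c=0$. The other parameters are fixed, and implied constants may depend on them. We consider three settings.

(a) The objective is convex and the oracle is first-order.

(b) For fixed $p\ge2$ and $M>0$, the $p$-th derivatives of $f$ and $c$ are $M$-Lipschitz, in addition to Definition 1. The oracle returns all derivatives up to order $p$.

(c) For fixed $V>0$, each call uses fresh randomness and returns unbiased estimates of $f,\nabla f,c,\nabla c$ with total variance at most $V$. The Jacobian error is measured in the Frobenius norm. The worst case is taken over instances and oracles.

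**Theorem 4.** *For sufficiently small $\epsilon_s$ and $\epsilon_s\le\epsilon_c\le\sigma^2/L_c$, the KKT complexity has order*

$$\text{(a) }\ \epsilon_s^{-2}\min\{\epsilon_c^{-1},\epsilon_s^{-1/2}\},\qquad\text{(b) }\ \epsilon_s^{-(p+1)/p}\epsilon_c^{-1/p},\qquad\text{(c) }\ \epsilon_s^{-4}\epsilon_c^{-3}.$$

*In (c) the upper bound has an additional factor $\log(1/\epsilon_s)$. In each setting, the complexity of stationarity alone has the order obtained by treating $\epsilon_c$ as a constant.*

*Proof.* After normalization, $\epsilon=O(\epsilon_c)$ and $\Gamma$ has order $1/\epsilon_c$. Stage I is empty. With the parameters of Section 4.1, Stage III can also be omitted for small $\epsilon$. Indeed, if $\mu=0$, then (21) gives $\|c(y_{K+1})\|\le\epsilon^2/L_f\le\epsilon_c$.

The upper bounds for stationarity follow by fixing $\epsilon_c$. The lower bounds for stationarity use the core (10), whose objective is convex. In (b) and (c), it is used with the choices of $T$ and $\rho$ given below.

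*Setting (b).* Let $\bar r=\min\{1,(\delta/M)^{1/p}\}$. Within distance $\bar r$ of a queried point, Taylor polynomials approximate $\nabla f,c,\nabla c$ to accuracy $\delta$. Run Stage II on these approximations. Make a new query only when the iterate is farther than $\bar r$ from the last query, and query the final point. By (19), the number of calls is

$$O\big(1/(\epsilon\bar r)\big)=O\big(\Gamma^{1/p}\epsilon^{-(p+1)/p}\big).$$

For the lower bound, use (8) with $A=10^{-4}\Gamma$ and sufficiently small $\eta$. Take $T=\lfloor c_1(A/\epsilon)^{1/p}/\epsilon\rfloor$ for a small constant $c_1$. Since $A\ge\epsilon$, Lemma 2(i) gives $\|\nabla^2c\|\le1$ and $\|\nabla^{p+1}c\|\le M$. Also $\|\nabla^{p+1}f\|\le O(A/D^p)+\eta\le M$ for small $\epsilon$, because $A/D^p=O(\epsilon^{p-1})$. Lemmas 2 and 3 give $\Omega(T)$.

*Setting (c).* By Chebyshev's inequality, a mean of $O(V/\delta^2)$ samples has error at most $\delta/3$ with probability at least $3/4$. Form $O(\log(1/\epsilon))$ such means, and select one within $2\delta/3$ of more than half of them. This standard device [10] has error at most $\delta$ whenever more than half of the means are accurate. By Hoeffding's inequality and a union bound, all $O(\Gamma/\epsilon^2)$ steps of Stage II receive accurate data with probability at least $3/4$. Since $\delta$ has order $\epsilon/\Gamma$, the total cost is $O(\Gamma^3\epsilon^{-4}\log(1/\epsilon))$.

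For the lower bound, use (8) with $A=10^{-4}\Gamma$ and $T=\lfloor A/(C_0\epsilon^2)\rfloor$, which is at least $1/\epsilon$ for small $\epsilon$. Evaluate the objective exactly and the constraint through the oracle of Lemma 2. The total variance is at most $2C_0\epsilon^2/(\rho A^2)$. We may thus take $\rho=2C_0\epsilon^2/(VA^2)\le1$. Lemmas 2 and 3 give $\Omega(T/\rho)=\Omega(\Gamma^3\epsilon^{-4})$.

*Setting (a), upper bound.* Put $\Gamma'=\sqrt{L_fG_0/\epsilon}$, which is at least $1$ for small $\epsilon$. If $1/\epsilon_c\le\Gamma'$, apply Theorem 2. Otherwise run Algorithm 1 with $\Gamma'$ in place of $\Gamma$ and with $\mu=0$. Only (20) needs a new proof.

The data are exact, so $\|c(y_{k+1})\|\le\pi_k^2/2$. After a long step, (15) therefore gives

$$f(y_{k+1})\le E_{k+1}+\tfrac\beta4\pi_k^2\le f(x_0)+1.$$

For a smooth convex function,

$$\|\nabla f(y)-\nabla f(x_0)\|^2\le2L_f\big(f(y)-f(x_0)-\langle\nabla f(x_0),y-x_0\rangle\big).$$

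At $y=y_{k+1}$, (19) bounds the right side by $2L_f(1+96G_0/\epsilon)$. Hence $\|\nabla f(y_{k+1})\|\le G_0+14\Gamma'\le97B$, as required.

*Setting (a), lower bound.* Put

$$\gamma=G_0/4,\qquad\nu=\min\{L_f,\gamma\},\qquad D=\frac1{256\epsilon},\qquad A=\min\Big\{\frac1{16\epsilon_c},\sqrt{\nu\gamma D}\Big\}.$$

Take $\epsilon$ so small that $\gamma D\ge1$. We prove the bound $\Omega(A/\epsilon^2)$. If $A<\gamma$, the core (10) suffices, so assume $A\ge\gamma$.

Define a convex increasing function $\phi$ by $\phi(0)=0$ and $\phi'(\tau)=\min\{A,\gamma+\nu\tau_+\}$. Since $A^2/(2\nu)\le\gamma D/2$, we have $\phi'=A$ wherever $\phi\ge\gamma D/2$. Set

$$F(s,u)=\chi(s/D-1)H(u)-8\epsilon D\,\theta\big(s/(2D)\big),\qquad W=\phi^{-1}(\gamma s+F),$$

$$f=\phi(\tau)-\gamma s+q(u),\qquad c=\tau-W+\epsilon_c,\qquad x_0=(0,0,-\epsilon_c).$$

The objective is convex and has an $L_f$-Lipschitz gradient. The point $x_0$ is feasible, with $f(x_0)\le0$ and $\|\nabla f(x_0)\|=\sqrt2\gamma$. Since $F\ge-3/16$, every feasible point satisfies $f\ge F-A\epsilon_c\ge-1/4$.

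For $s\le D$ we have $W=\phi^{-1}((\gamma-4\epsilon)s)$, whose derivative has Lipschitz constant at most $\nu/\gamma\le1$. For $s\ge D$ we have $\gamma s+F\ge\gamma D/2$, so $\nabla^2W=\nabla^2F/A$. Lemma 2(i) gives $\|\nabla^2F\|=O(\epsilon^2T)$. The instance is therefore a core for some $T$ of order $A/\epsilon^2$.

Now let $|c|\le\epsilon_c$, so that $W-2\epsilon_c\le\tau\le W$. If $s\le2D$, then $-68\epsilon\le\partial_sF\le-4\epsilon$. Thus $\partial_sW=(\gamma+\partial_sF)/\phi'(W)$ lies in $[0,1]$. Since $\phi'(\tau)\le\phi'(W)$,

$$\partial_sf+\partial_\tau f\,\partial_sW=-\gamma+\frac{\phi'(\tau)}{\phi'(W)}(\gamma+\partial_sF)\le-4\epsilon.$$

By (6), $\mathcal R\ge2\epsilon$.

If $s\ge2D$, then $\phi(\tau)\ge\phi(W)-2A\epsilon_c\ge\gamma D/2$. Hence $\partial_\tau f=A$ and $\nabla_uW=\nabla H/A$, and (7) applies. So no point with steep $u$ is an $(\epsilon_c,\epsilon)$-KKT point. Lemma 2(iv) gives the bound. □

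## 7 Conclusion

Under smoothness and uniform Jacobian regularity, but without a global gradient bound, approximate KKT points are polynomially harder to find than feasible or stationary points. The feasibility tolerance determines how large the multipliers must become, and reversed dual regularization attains the resulting complexity.

Some questions remain. Our bounds match in every parameter only in the range (3). For stationarity alone they match in $\epsilon_s$, but we do not know whether the term $L_c^2\Delta^2/(\sigma^2\epsilon_s^2)$ in the upper bound is necessary. The lower bounds also use dimensions that grow as the tolerances shrink, and they do not determine the complexity in fixed dimension.
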